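\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\EI}{EI}
\DeclareMathOperator*{\esssup}{ess\,sup}
\renewcommand{\P}{\mathbb{P}}

\title{Expected Budget-constrained Pandora's Box\\via Semicontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pandora's Box is a model of sequential search in which every observation has a price. Xie, Astudillo, Frazier, Scully, and Terenin showed that, under a constraint on expected spending, a Gittins index policy with rescaled costs and suitable tie-breaking is Bayesian-optimal for arbitrary independent finite-mean rewards. Their proof uses a minimax exchange and a sharp envelope theorem to differentiate a Lagrangian dual function. We give a short proof of the same theorem which needs none of these steps. It rests on two facts: the boxes can be ordered in only finitely many ways, and along each order the expected cost is semicontinuous in the scaling factor. Together, they show that the smallest factor at which the budget can be met has the required property. The argument is self-contained, and covers atoms, unbounded rewards, and non-binding budgets.
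\end{abstract}

\section{Introduction}

The \emph{Pandora's Box} problem asks how to search a finite set of alternatives whose values are random and costly to observe. When costs are subtracted from the final reward, Weitzman \cite{weitzman} showed that it is optimal to inspect alternatives in decreasing order of a \emph{Gittins index} \cite{gittins}, and to stop once the best observed value exceeds every remaining index.

We consider the \emph{expected budget-constrained} variant, where costs are not subtracted, but their expected total is capped. Xie et al.\ \cite[Theorem 2]{xie} proved that an index policy remains optimal here, once costs are multiplied by a suitable $\lambda\geq0$ and ties are broken appropriately. This result is the theoretical basis for their approach to budget-constrained Bayesian optimization.

The difficulty is to find a $\lambda$ at which some index policy spends exactly the budget, or else to show that $\lambda=0$ is affordable. Aminian et al.\ \cite{aminian} solve this problem for general affine constraints and finitely-supported rewards, where the set of deterministic policies is finite. They remark that general distributions can be handled, but omit the details. The only proof we know of for general distributions is that of Xie et al., who minimize a dual function and compute its directional derivatives, in an argument comprising eight lemmas.

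In this work, we find $\lambda$ directly. We take the smallest value at which the budget can be met, and randomize between an underspending and an overspending policy at that value. This strategy is classical for constrained Markov decision processes: see Beutler and Ross \cite{beutler} for finite state spaces, and Sennott \cite{sennott} for countable ones. Our state space is uncountable, so the existence of the two policies needs an argument. We obtain it from an expected-cost formula that already appears inside the proof of Xie et al., and which turns out to make their duality arguments unnecessary.

\paragraph{Contributions.}
We (i) prove the theorem of Xie et al.\ in full generality from Weitzman's theorem and one elementary lemma. To keep the argument self-contained, we (ii) include a proof of Weitzman's theorem, following Kleinberg et al.\ \cite{kleinberg}, in a form that also applies at $\lambda=0$. We (iii) check that the conclusion holds for Markov policies and stochastic costs, as in the original formulation.

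\section{Cost-aware search}
\label{sec:background}

Let $X$ be a set of $N<\infty$ boxes. Box $x$ has a cost $c(x)>0$ and a hidden reward $f(x)$. The rewards are mutually independent, with known distributions and $\E|f(x)|<\infty$.

\subsection{Policies and objectives}

A \emph{policy} $\pi$ opens distinct boxes $x_1,\ldots,x_T$, where $T\geq1$. It chooses each box, and the time to stop, as a measurable function of the rewards seen so far and of randomness independent of $f$. Write $f^*_t=\max_{\tau\leq t}f(x_\tau)$, with $f^*_0=-\infty$. The expected reward and expected cost of $\pi$ are
\[
R(\pi)=\E f^*_T,
\qquad\qquad
C(\pi)=\E\sum_{t=1}^T c(x_t).
\]
We work with two objectives:
\begin{enumerate}
\item[(a)] The \emph{expected budget-constrained} problem with budget $B$ is to maximize $R(\pi)$ subject to $C(\pi)\leq B$.
\item[(b)] The \emph{cost-per-sample} problem with costs $\lambda c$ is to maximize $R(\pi)-\lambda C(\pi)$.
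\end{enumerate}
A maximizer is called \emph{Bayesian-optimal}. Since $\E\max_{x\in X}f(x)$ does not depend on the policy, maximizing $R$ is the same as minimizing expected simple regret.

\subsection{Gittins index policies}

The \emph{expected improvement} of box $x$ over $g$ is
\[
\EI(x;g)=\E(f(x)-g)^+=\int_g^\infty\P(f(x)>u)\,\mathrm{d}u,
\]
with $\EI(x;\infty)=0$. The integral shows that $g\mapsto\EI(x;g)$ is a continuous, strictly decreasing bijection from $(-\infty,\esssup f(x)]$ onto $[0,\infty)$. For $\lambda\geq0$, the \emph{Gittins index} $\alpha_\lambda(x)$ is the unique point of the former interval satisfying
\begin{equation}
\label{eqn:index}
\EI(x;\alpha_\lambda(x))=\lambda c(x).
\end{equation}
The inverse of a continuous strictly monotone function on an interval is continuous, so \emph{$\lambda\mapsto\alpha_\lambda(x)$ is a continuous map from $[0,\infty)$ to $(-\infty,\infty]$}. In particular, $\alpha_0(x)=\esssup f(x)$ agrees with the limiting definition used in \cite{xie}.

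A \emph{$\lambda$-Gittins policy} stops if no closed boxes remain. Otherwise, at time $t$, it compares $f^*_t$ with the largest index $a$ among closed boxes:
\begin{itemize}
\item If $f^*_t<a$, it opens a closed box of index $a$.
\item If $f^*_t>a$, it stops.
\item If $f^*_t=a$, it does either of these.
\end{itemize}
The remaining choices, which may be randomized, form its \emph{tie-breaking rule}.

\section{Gittins indices under an expected budget}

We first state the optimality results for the two objectives, then illustrate the role of the hypotheses and of tie-breaking. All proofs are in Appendix~\ref{apdx:theory}.

\subsection{Optimality of index policies}

For the cost-per-sample problem, tie-breaking is irrelevant.

\begin{theorem}[Weitzman \cite{weitzman}]
\label{thm:weitzman}
For every $\lambda\geq0$, every $\lambda$-Gittins policy maximizes $R-\lambda C$ over all policies.
\end{theorem}

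Under a budget it matters, because different rules can spend different amounts.

\begin{restatable}[Xie et al.\ \cite{xie}]{theorem}{ThmBudget}
\label{thm:budget}
Suppose that $\min_{x\in X}c(x)<B$. Then there are a $\lambda\geq0$ and a $\lambda$-Gittins policy which is Bayesian-optimal for the expected budget-constrained problem. Its tie-breaking rule can be taken to be a random choice, made at the start, between at most two deterministic rules.
\end{restatable}

To see the idea, fix an order of the boxes. Whether a given box is reached depends only on whether its index beats the best reward ahead of it. The expected cost is therefore a weighted sum of distribution functions evaluated at the indices. Stopping on ties makes this sum lower semicontinuous in $\lambda$, so that underspending survives limits. Continuing on ties makes it upper semicontinuous, so that overspending survives limits. As there are finitely many orders, both behaviors are available at the smallest affordable $\lambda$, provided it is positive.

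\subsection{Examples}

\paragraph{The extreme budgets.}
Take two standard Gaussian rewards with unit costs. If $B=2$, an optimal policy must find the larger reward almost surely. Every $\lambda>0$ gives a finite index, and hence a positive probability of stopping too early, so $\lambda=0$ is needed. If $B=1$, every $\lambda$-Gittins policy opens the second box with positive probability, and is infeasible. Thus the hypothesis of Theorem~\ref{thm:budget} must be strict.

\paragraph{Randomizing the order.}
Take $f(1)=c(1)=1$, $f(2)=c(2)=2$, and $B=3/2$. Reward never exceeds cost, so it is optimal to open one box chosen by a fair coin, which earns $3/2$. This is a $1$-Gittins policy, since $\alpha_1(1)=\alpha_1(2)=0$. A feasible policy with a deterministic first box must start with box $1$, can open box $2$ with probability at most $1/4$, and earns at most $5/4$. Randomizing only the stopping decision is therefore not enough.

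\section{Conclusion}

We gave an elementary proof that Gittins index policies solve the expected budget-constrained Pandora's Box problem. Beyond Weitzman's theorem, the proof uses continuity of the index, one-sided continuity of distribution functions, and finiteness of the set of orders. It also identifies the cost-scaling factor as the smallest one at which the budget can be met.

\appendix

\section{Theory and proofs}
\label{apdx:theory}

\subsection{The cost-per-sample problem}

The following argument is due to Kleinberg et al.\ \cite{kleinberg}. We write it out to show that it permits infinite indices and arbitrary tie-breaking.

\begin{proof}[Proof of Theorem~\ref{thm:weitzman}]
Write $\alpha=\alpha_\lambda$, and split each reward as $f(x)=\kappa(x)+e(x)$, where
\[
\kappa(x)=\min(f(x),\alpha(x)),
\qquad\qquad
e(x)=(f(x)-\alpha(x))^+.
\]
By \eqref{eqn:index}, $\E e(x)=\lambda c(x)$. Whether a policy $\pi$ opens $x$ is determined by its own randomness and the other rewards, and so is independent of $e(x)$. Hence $\lambda C(\pi)=\E\sum_{t\leq T}e(x_t)$, and
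\[
R(\pi)-\lambda C(\pi)
=\E\Big[f^*_T-\sum_{t\leq T}e(x_t)\Big]
\overset{\text{(i)}}{\leq}\E\max_{t\leq T}\kappa(x_t)
\overset{\text{(ii)}}{\leq}\E\max_{x\in X}\kappa(x),
\]
where (i) uses $e\geq0$. The right-hand side does not depend on $\pi$, so it suffices to show that a $\lambda$-Gittins policy makes both inequalities tight.

Such a policy chose to open $x_T$, so for $t<T$ we have $f(x_t)\leq\alpha(x_T)\leq\alpha(x_t)$, and thus $e(x_t)=0$. If $e(x_T)=0$ as well, both random variables in (i) equal $f^*_T$, which is at most $\alpha(x_T)$. If $e(x_T)>0$, then $f^*_T=f(x_T)>\alpha(x_T)$, and both equal $\alpha(x_T)$. So (i) is tight, with common value $\min(f^*_T,\alpha(x_T))$.

Every unopened box $x$ satisfies $\alpha(x)\leq\alpha(x_T)$, because $x_T$ was preferred to it, and $\alpha(x)\leq f^*_T$, because the policy stopped. Since $\kappa(x)\leq\alpha(x)$, (ii) is tight too.
\end{proof}

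\subsection{From costs per sample to expected budgets}
\label{apdx:budget}

Call an ordering $\sigma=(\sigma_1,\ldots,\sigma_N)$ of $X$ \emph{$\lambda$-sorted} if $\alpha_\lambda(\sigma_1)\geq\cdots\geq\alpha_\lambda(\sigma_N)$. For any ordering, let $m_i=\max_{j<i}f(\sigma_j)$, with $m_1=-\infty$, and define
\begin{equation}
\label{eqn:costs}
C^-_\sigma(\lambda)=\sum_{i=1}^N c(\sigma_i)\,\P\big(m_i<\alpha_\lambda(\sigma_i)\big),
\qquad
C^+_\sigma(\lambda)=\sum_{i=1}^N c(\sigma_i)\,\P\big(m_i\leq\alpha_\lambda(\sigma_i)\big).
\end{equation}
When $\sigma$ is $\lambda$-sorted, these are the expected costs of the two $\lambda$-Gittins policies that follow $\sigma$ and, respectively, stop or continue when the best reward ties with the next index. Indeed, $m_i$ is non-decreasing and $\alpha_\lambda(\sigma_i)$ is non-increasing in $i$, so the $i$th inequality in either sum implies all earlier ones, and holds exactly when $\sigma_i$ is opened.

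\begin{lemma}
\label{lem:closed}
The following sets are closed:
\begin{align*}
\Lambda^-&=\{\lambda\geq0: C^-_\sigma(\lambda)\leq B\text{ for some $\lambda$-sorted }\sigma\},\\
\Lambda^+&=\{\lambda\geq0: C^+_\sigma(\lambda)\geq B\text{ for some $\lambda$-sorted }\sigma\}.
\end{align*}
\end{lemma}

\begin{proof}
Each set is a finite union over $\sigma$, so we may fix $\sigma$. The indices are continuous in $\lambda$, so being $\lambda$-sorted is a closed condition. On $(-\infty,\infty]$, the map $g\mapsto\P(m_i<g)$ is non-decreasing and left-continuous, hence lower semicontinuous. Likewise, $g\mapsto\P(m_i\leq g)$ is non-decreasing and right-continuous, hence upper semicontinuous. Composing with the indices, $C^-_\sigma$ is lower semicontinuous and $C^+_\sigma$ is upper semicontinuous. So $C^-_\sigma(\lambda)\leq B$ and $C^+_\sigma(\lambda)\geq B$ are closed conditions as well.
\end{proof}

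This is all that the main claim requires.

\ThmBudget*

\begin{proof}
\emph{Part I: choosing $\lambda$.}
Let $x_0$ be a box with $c(x_0)<B$. By Theorem~\ref{thm:weitzman}, any $\lambda$-Gittins policy $\pi$ has $R(\pi)-\lambda C(\pi)\geq\E f(x_0)-\lambda c(x_0)$, the value of opening $x_0$ and stopping. For $\lambda>0$, this gives
\begin{equation}
\label{eqn:large}
C(\pi)\leq c(x_0)+\frac{\E\max_{x\in X}f(x)-\E f(x_0)}{\lambda},
\end{equation}
which is below $B$ for large $\lambda$. Thus $\Lambda^-$ is non-empty, and by Lemma~\ref{lem:closed} it has a least element $\lambda^*$.

\emph{Part II: choosing the tie-breaking rule.}
Since $\lambda^*\in\Lambda^-$, there is a deterministic $\lambda^*$-Gittins policy $\pi^-$ with $C(\pi^-)\leq B$. If $\lambda^*=0$, let $\pi^*=\pi^-$. Otherwise, for any $\lambda\in[0,\lambda^*)$ and any $\lambda$-sorted $\sigma$, minimality of $\lambda^*$ gives $C^+_\sigma(\lambda)\geq C^-_\sigma(\lambda)>B$. Hence $[0,\lambda^*)\subseteq\Lambda^+$, and so $\lambda^*\in\Lambda^+$ by Lemma~\ref{lem:closed}. This gives a deterministic $\lambda^*$-Gittins policy $\pi^+$ with $C(\pi^+)\geq B$. Let $\pi^*$ choose between $\pi^-$ and $\pi^+$ by a coin flip, biased so that $C(\pi^*)=B$. In both cases, $\pi^*$ is a feasible $\lambda^*$-Gittins policy with $\lambda^*(B-C(\pi^*))=0$.

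\emph{Part III: optimality.}
For any policy $\pi$ with $C(\pi)\leq B$, Theorem~\ref{thm:weitzman} gives
\[
R(\pi)\leq R(\pi)+\lambda^*(B-C(\pi))\leq R(\pi^*)+\lambda^*(B-C(\pi^*))=R(\pi^*).\qedhere
\]
\end{proof}

\subsection{Stochastic costs and Markov policies}

The formulation in \cite[Appendix B.5]{xie} allows random costs and is phrased in terms of Markov policies. Both are covered by the argument above.

\paragraph{Stochastic costs.}
Suppose that the pairs $(f(x),c(x))$ are independent across boxes, with $c(x)\geq0$ and $0<\E c(x)<\infty$, and that $c(x)$ is revealed only when $x$ is opened. The event that $x$ is opened is independent of its pair, so $C(\pi)=\sum_x\P(x\text{ is opened})\E c(x)$, even for policies that use observed costs. All of the proofs then apply with $\E c(x)$ in place of $c(x)$.

\paragraph{Markov policies.}
The initial coin flip can be replaced by randomization that depends only on the current state $s$, meaning the open boxes and their rewards. We use the standard construction of Derman and Strauch \cite{derman}. Let $\pi^*$ follow $\pi^k$ with probability $p_k$, for $k\in\{-,+\}$. Let $v_k(s)\in\{0,1\}$ indicate whether $\pi^k$ passes through $s$ when the rewards agree with $s$, let $a_k(s)$ be its action there, and put $w(s)=\sum_k p_kv_k(s)$. At state $s$, draw $k$ with probability $p_kv_k(s)/w(s)$ and play $a_k(s)$. If $w(s)=0$, follow any fixed $\lambda^*$-Gittins rule. This defines a Markov $\lambda^*$-Gittins policy.

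Condition on $f$, and let $s$ agree with $f$. The policy $\pi^*$ visits $s$ with probability $w(s)$. If the Markov policy does too, then both visit $s$ and play action $a$ with probability $\sum_{k:\,a_k(s)=a}p_kv_k(s)$. Both start with every box closed, so induction on the number of open boxes shows that these probabilities agree at every such state. The two policies therefore have the same $R$ and $C$.

\subsection{Comparison with earlier proofs}

\begin{enumerate}
\item Xie et al.\ \cite{xie} choose $\lambda$ to minimize $\sup_\pi(R(\pi)-\lambda C(\pi))+\lambda B$. To get from this minimizer to a policy, they prove a minimax exchange, attainment of the minimum, convergence of policy values along monotone sequences, two envelope theorems, and separate lemmas for positive and zero multipliers. Several of our ingredients occur in those proofs: the formula \eqref{eqn:costs} in product form, its one-sided continuity, the comparison with a one-box policy, and the final mixture. The simplification comes from applying semicontinuity to the budget inequalities themselves. The dual function and its derivatives then never arise, and $\lambda=0$ needs no limiting argument of its own. A bound of the form \eqref{eqn:large} is also used in \cite{stopping} to choose a feasible $\lambda$ for correlated rewards.

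\item Aminian et al.\ \cite{aminian} also randomize between two index policies, and allow more general constraints and selection rules than we do. Their finite-support assumption makes the set of deterministic policies finite. Lemma~\ref{lem:closed} needs only the set of orders to be finite, which holds for all reward distributions.
\end{enumerate}

\end{document}
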